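# The onset of clustering instability in overfitted homoscedastic normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of clusters is often chosen as the largest working number for which the clustering is stable under resampling. This practice rests on the conjecture that overfitting causes instability. We determine exactly when it does for the global maximum likelihood fit, over a compact parameter set, of a correctly specified $K$-component normal mixture on $\mathbb R^p$ with an estimated common covariance matrix. If that matrix is unstructured or diagonal, the assignment rule fitted with $L\ge K$ components is asymptotically stable if and only if $L<2K$. If it is spherical and $K\ge2$, the rule is stable if and only if $L<(p+1)K$. For $K\ge 2$, a single formula gives the threshold for every linear covariance structure. Consequently, with a slowly vanishing tolerance and enough candidates, the largest bootstrap-stable working number converges to $2K-1$ or $(p+1)K-1$, respectively. In the same setting, the bootstrap instability of the fitted means gives a consistent estimator of $K$.

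**Keywords and phrases:** Bootstrap, data augmentation, instability of clustering, order determination, overfitted mixture.

## 1. Introduction

A clustering is of little use if a second sample from the same population would produce a different one. This has made stability a popular criterion for choosing the number of clusters [9, 21, 24, 25]. In one common version, the data are perturbed and clustered repeatedly, and the largest working number of clusters with reproducible assignments is selected. The underlying conjecture is that a superfluous cluster must divide a genuine one, in a way that changes from sample to sample.

Luo [17] pointed out that this conjecture lacks a justification, and studied instability in model-based clustering. He identified the instability of the assignment rule with the variation of the parameter estimates. As this variation is hard to describe for the original data, he induced instability by adding a small artificial cluster. He also speculated that the bootstrap and cross-validation cannot produce a provable pattern of instability. The working model for all his continuous data is the homoscedastic normal mixture
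$$f_0(x)=\sum_{k=1}^K\pi_k\,\varphi(x;\mu_k,\Sigma_0),\tag{1}$$
where $\varphi(\cdot;\mu,\Sigma)$ is the normal density on $\mathbb R^p$ and $\Sigma_0$ is unknown.

The existing theory of stability does not settle the conjecture for this model. For $K$-means, stability is governed by the uniqueness of the population optimum [3, 4], and Shamir and Tishby [20] described the rescaled instability in regular problems. An overfitted mixture is not regular. Its population likelihood is maximized on a continuum of parameters, some of which empty the surplus components while others split true ones. The question is which of them the sample likelihood prefers.

For Bayesian fits, the analogous question was answered by Rousseau and Mengersen [19] in terms of the prior. For maximum likelihood, there are limit theorems for the likelihood ratio [1, 8, 16] and, in strongly identifiable models, for the estimation error [15]. Model (1) has an additional singularity, because the derivative of $\varphi$ in $\Sigma$ is a second derivative in $\mu$. Chen and Chen [7] and Kasahara and Shimotsu [13] analyzed its effect on the likelihood ratio with one surplus component. The recent preprint [27, Section 5] observes that the spread of nearby fitted means can offset a smaller common covariance, and bounds the covariance error through the allocation of fitted components to clusters. The same mechanism drives our results. To our knowledge, it has not been determined when the maximum likelihood estimator (MLE) actually uses it, or when the resulting clustering is stable.

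In this paper we answer both questions for the global MLE over a compact parameter set. Suppose that the common covariance matrix is estimated within a linear space $\mathcal S$ of symmetric matrices, and put
$$r=\min\{\operatorname{rank}A: A\in\mathcal S,\ A\succeq0,\ A\ne0\},\qquad L^*=(r+1)K.\tag{2}$$
Provided that $K\ge2$ or $r=1$, we prove that

> the assignment rule fitted with $L\ge K$ components is asymptotically stable if and only if $L<L^*$.

| Common covariance | $r$ | Largest stable $L$ |
|---|---|---|
| unstructured or diagonal | $1$ | $2K-1$ |
| spherical, $K\ge2$ | $p$ | $(p+1)K-1$ |

The threshold does not depend on the true weights or on the separation of the clusters. The model-based form of the conjecture therefore fails at every mixture (1) with $K\ge2$.

The reason is as follows. Splitting a true component inflates its covariance. The common covariance matrix can compensate only if all $K$ components are inflated by the same element of $\mathcal S$, which requires $r+1$ fitted components for each true one. With fewer components, we show that the MLE splits nothing and gives the surplus components vanishing weights. With at least $L^*$, it splits all the true components simultaneously with non-vanishing probability. To prove this for every $L\ge L^*$, we use Luo's augmentation as a proof device: small clusters placed in a local alternative occupy the components in excess of $L^*$.

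We also show that the ordinary bootstrap reproduces this pattern, and that the fitted means are unstable for every $L>K$. Thus the instability of the assignments is not equivalent to that of the parameters, and the bootstrap does yield a provable characterization of $K$.

Section 2 formulates the problem, and Section 3 develops a local approximation of the likelihood. Sections 4 and 5 treat $L<L^*$ and $L\ge L^*$, respectively. Section 6 applies the results to order determination, and Section 7 gives a summary.

## 2. A formulation of fitting and instability

Let $\mathcal H_L$ be the set of densities $f=\sum_l\omega_l\varphi(\cdot;\theta_l,\Sigma)$ with at most $L$ components, positive weights, distinct means $\theta_l\in\Theta$, and $\Sigma\in\Gamma$. As in [17], components with equal means count as one. Finite normal mixtures are identifiable, so $f$ determines its parameters up to labeling. We adopt the following conditions throughout.

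(C1) $X_1,\dots,X_n$ are independent with density (1), where the $\pi_k$ are positive and the $\mu_k$ are distinct.

(C2) $\Theta$ is a compact ellipsoid or convex polytope whose interior contains each $\mu_k$. $\Gamma\subset\mathcal S$ is a compact convex set of positive definite matrices whose interior relative to $\mathcal S$ contains $\Sigma_0$.

(C3) $K\ge2$ or $r=1$.

The working number $L\ge K$ is fixed, and $\hat f_L$ is any measurable choice of a maximizer of the likelihood over $\mathcal H_L$. Each $f\in\mathcal H_L$ defines the assignment rule $\psi_f(x)=\arg\max_l\omega_l\varphi(x;\theta_l,\Sigma)$, with ties going to the smallest label. Following [9, 25], we compare two rules by the pseudometric
$$d_A(f,f')=\Pr\big[I\{\psi_f(X)=\psi_f(X')\}\ne I\{\psi_{f'}(X)=\psi_{f'}(X')\}\big],$$
where $X,X'$ are independent draws from the distribution $P_0$ with density $f_0$. The instability is
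$$s_n(L)=E\,d_A(\hat f_L,\hat f_L'),$$
where $\hat f_L'$ is fitted to an independent sample of size $n$. We call $L$ asymptotically stable if $s_n(L)\to0$.

The problem is affine equivariant, and $r$ is affine invariant. In the proofs we therefore assume that $\Sigma_0=I$, that $\mu_1=0$, and that $\mu_1$ is a vertex of the convex hull of the true means. We write
$$D=\Sigma-I,\qquad M(t)=\sum_k\pi_ke^{\mu_k^\top t},\qquad v_\nu(t)=e^{\nu^\top t}-M(t).$$
The letter $C$ denotes constants that may change, and sequence indices are usually suppressed. We repeatedly use the fact that an exponential polynomial $\sum_\nu Q_\nu(t)e^{\nu^\top t}$, with distinct $\nu$, determines the polynomials $Q_\nu$.

## 3. A local approximation of the likelihood

We follow the tangent cone approach of [8, 16], using Hermite moments as coordinates as in [26]. The approximation below holds for all $L$, however singular the model is.

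### 3.1. Generating functions

Let $\varphi$ be the standard normal density, and let $\mathrm{He}_\alpha$ be the Hermite polynomials. For multi-indices $\alpha\ne0$, put
$$e_\alpha=\frac{\mathrm{He}_\alpha\,\varphi}{\sqrt{\alpha!}\,f_0},\qquad \bar e=\sum_{\alpha\ne 0}2^{-|\alpha|}|e_\alpha|.$$
Then $P_0e_\alpha=0$, and $P_0e_\alpha^2\le1/\pi_1$ because $f_0\ge\pi_1\varphi$. Hence $\bar e\in L^2(P_0)$. The series also converges locally uniformly, by Cramér's bound $|\mathrm{He}_\alpha(x)|\le C\sqrt{\alpha!}\,e^{|x|^2/4}$.

Let $\mathbb B$ be the separable Banach space of real arrays $z=(z_\alpha)_{\alpha\ne0}$ with $|z|_{\mathbb B}=\sum2^{-|\alpha|}|z_\alpha|<\infty$. We identify its dual with the space $\mathbb H$ of entire functions
$$H(t)=\sum_{\alpha\ne0}c_\alpha\frac{t^\alpha}{\sqrt{\alpha!}},\qquad |H|_{\mathbb H}=\sup_\alpha2^{|\alpha|}|c_\alpha|<\infty,$$
with real $c_\alpha$, through the pairing $z(H)=\sum z_\alpha c_\alpha$. Define
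$$\tilde H=\sum c_\alpha e_\alpha,\qquad \langle H,H'\rangle=P_0(\tilde H\tilde H'),\qquad \|H\|^2=\langle H,H\rangle .$$
Since $c_\alpha=P_0(\tilde H\,\mathrm{He}_\alpha)/\sqrt{\alpha!}$, we have $|c_\alpha|\le C_\alpha\|H\|$. In particular, $\|\cdot\|$ is a norm.

We say that $H_j\to H$ *boundedly* if $|H_j|_{\mathbb H}$ is bounded and each coefficient converges. This implies convergence in $\|\cdot\|$, locally uniform convergence on $\mathbb C^p$, and $z_j(H_j)\to z(H)$ whenever $z_j\to z$ in $\mathbb B$. Every bounded sequence in $\mathbb H$ has a boundedly convergent subsequence.

Cauchy's inequality on the polydisc with radii $(4e\alpha_i)^{1/2}$, together with $\alpha_i!\le\alpha_i^{\alpha_i}$, gives
$$|H|_{\mathbb H}\le\sup_{t\in\mathbb C^p}|H(t)|\,e^{-|t|^2/(8e)}.\tag{3}$$
For $f\in\mathcal H_L$ whose $D$ has operator norm $\|D\|\le1/12$, let
$$H_f(t)=e^{t^\top Dt/2}\sum_l\omega_le^{\theta_l^\top t}-M(t).$$
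As $8e<24$, this function belongs to $\mathbb H$. It equals $\int e^{t^\top x-t^\top t/2}(f-f_0)(x)\,dx$, so its coefficients are the Hermite coefficients of $(f-f_0)/\varphi\in L^2(\varphi)$. Therefore
$$\tilde H_f=f/f_0-1.$$

The next lemma shows that finitely many coefficients control all the others linearly.

**Lemma 1.** *Let*
$$F(t)=e^{t^\top Dt/2}\sum_{l=1}^La_le^{\xi_l^\top t}-\sum_{k=1}^Kb_ke^{\zeta_k^\top t},$$
*where $a_l,b_k\in\mathbb R$, $\|D\|\le1/12$, and $\xi_l,\zeta_k$ lie in a fixed bounded set. Put $N=L+K(L+1)$ and $[F]=\max_{|\alpha|<N}|\partial^\alpha F(0)|$.*

*(i) $|F(t)|\le C[F]e^{|t|^2/(8e)}$ on $\mathbb C^p$, where $C$ does not depend on $F$.*

*(ii) If $[F]$ is bounded along a sequence on which $D,\xi_l,\zeta_k\to0$, then a subsequence converges locally uniformly to a polynomial.*

*Proof.* Fix a unit vector $u\in\mathbb C^p$ and let $y_0(w)=F(wu)$. Set $\gamma_l(w)=\xi_l^\top u+wu^\top Du$ for $l\le L$. Let $\gamma_{L+1},\dots,\gamma_N$ list the constants $\zeta_k^\top u$, each repeated $L+1$ times. Define $y_i=y_{i-1}'-\gamma_iy_{i-1}$.

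The first $L$ steps annihilate the first sum in $F$. They turn the second sum into a combination of the functions $e^{w\zeta_k^\top u}$ with polynomial coefficients of degree at most $L$. The remaining steps annihilate this combination, so $y_N=0$.

Thus $y=(y_0,\dots,y_{N-1})$ solves a linear system $y'=B(w)y$ with $\|B(w)\|\le C+|w|/12$ and $|y(0)|\le C[F]$. Gronwall's inequality gives $|F(wu)|\le C[F]e^{Cw+w^2/24}$ for $w\ge0$, which implies (i).

In (ii), Montel's theorem provides a convergent subsequence. Since all $\gamma_i\to0$, the $N$th derivative of the limit vanishes along every line through the origin. The limit is therefore a polynomial. □

By Lemma 1(i) and (3),
$$|H_f|_{\mathbb H}\le C[H_f]\le C\|H_f\|\qquad(f\in\mathcal H_L,\ \|D\|\le1/12).\tag{4}$$
An envelope bound of this kind was obtained for pure location mixtures in [11].

We say that a sequence $f\in\mathcal H_L$, with scalars $\lambda\to\infty$, *has direction* $g$ if $D\to0$ and $\lambda H_f\to g$ boundedly. By (4), convergence of the coefficients suffices for the latter. Let $\mathcal T_L$ be the set of directions of families $f_\lambda\in\mathcal H_L$ that are defined for all large $\lambda$.

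Given a sequence with a direction, pass to a subsequence on which the number of components is constant and all means converge. Let $\mathcal N$ consist of their limits together with $\mu_1,\dots,\mu_K$. The *group* of $\nu\in\mathcal N$ consists of the components whose means tend to $\nu$, and $\bar\omega_\nu$ is its total weight. We use the index $k$ for the group of $\mu_k$. Draw a mean from that group with probabilities proportional to the weights, and write it as $\bar\theta_k+V_k$ with $EV_k=0$. Put $A_k=EV_kV_k^\top$.

**Lemma 2.** *Along a further subsequence, $g=\sum_{\nu\in\mathcal N}Q_\nu(t)e^{\nu^\top t}$ for polynomials $Q_\nu$ with the following properties.*

*(i) If $\nu$ is not a true mean, then $Q_\nu$ is the constant $\lim\lambda\bar\omega_\nu\ge0$.*

*(ii) The group of each $\mu_k$ is nonempty, and, uniformly on a complex neighborhood of $t=0$,*
$$\lambda\Big\{\log\frac{\bar\omega_k}{\pi_k}+(\bar\theta_k-\mu_k)^\top t+\frac{t^\top Dt}2+\log Ee^{t^\top V_k}\Big\}\to\frac{Q_k(t)}{\pi_k}.\tag{5}$$

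*Proof.* Write $H_f=\sum_\nu e^{\nu^\top t}F_\nu$, where
$$F_\nu(t)=e^{t^\top Dt/2}\sum_{l\text{ in group }\nu}\omega_le^{(\theta_l-\nu)^\top t}-\pi_\nu,$$
and $\pi_\nu=0$ unless $\nu$ is a true mean. Suppose that $b=\lambda\max_\nu[F_\nu]\to\infty$ along a subsequence. By Lemma 1(ii), the functions $\lambda F_\nu/b$ then have polynomial limits $Q_\nu$, not all zero, with $\sum Q_\nu e^{\nu^\top t}=0$. This is impossible.

Hence $b$ is bounded, and $\lambda F_\nu\to Q_\nu$ along a subsequence. In case (i), $F_\nu=\bar\omega_\nu\{1+o(1)\}$. In case (ii), $\bar\omega_k\to\pi_k>0$, and the expression in braces is $\log(1+F_k/\pi_k)$. □

Let $\mathrm{cum}_j$ denote the $j$th cumulant tensor. Since $V_k\to0$ uniformly,
$$\mathrm{cum}_j(V_k)=o(\|A_k\|)\qquad(j\ge3).\tag{6}$$

### 3.2. The limiting criterion

To treat samples and resamples together, we first work with deterministic data. For a list $\mathbf x=(x_1,\dots,x_m)$ with empirical distribution $P_{\mathbf x}$, define $G(\mathbf x)=(\sqrt m\,P_{\mathbf x}e_\alpha)_\alpha\in\mathbb B$ and
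$$\rho(\mathbf x)=\frac1m+\frac{\max_i\bar e(x_i)}{\sqrt m}+\sum_{\alpha,\beta}\frac{|(P_{\mathbf x}-P_0)(e_\alpha e_\beta)|}{2^{|\alpha|+|\beta|}}+\sup_{f\in\mathcal H_L}|(P_{\mathbf x}-P_0)\log f|.$$
A sequence of lists is *$z$-regular* if $G\to z$ and $\rho\to0$. Put
$$\mathcal U(z,\delta)=\{\mathbf x:|G(\mathbf x)-z|_{\mathbb B}+\rho(\mathbf x)<\delta\}.$$

We will use the following *localization principle*. If a nonnegative function of the list has a finite upper limit along every $z$-regular sequence, then it is at most $1/\delta$ on some $\mathcal U(z,\delta)$. If it tends to zero along every such sequence, then it is below any prescribed positive number on some $\mathcal U(z,\delta)$. Otherwise, offending lists chosen from $\mathcal U(z,1/j)$, $j=1,2,\dots$, would form a $z$-regular sequence.

Let $J_z(H)=z(H)-\|H\|^2/2$.

**Lemma 3.** *Along a $z$-regular sequence, the MLE $\hat f$ satisfies $\hat\Sigma\to I$, and $\hat g=\sqrt m\,H_{\hat f}$ is eventually bounded in $\mathbb H$. If $\hat g\to g$ boundedly along a subsequence, then*

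*(i) $J_z(g)\ge J_z(H)$ for all $H\in\mathcal T_L$;*

*(ii) $\sqrt m\,P_{\mathbf x}(\tilde H_jf_0/\hat f)\to z(H)-\langle g,H\rangle$ along that subsequence, whenever $H_j\to H$ boundedly.*

*Proof.* We have $P_0\log(f_0/\hat f)\le2\rho\to0$. Compactness and identifiability give $\hat\Sigma\to I$, so (4) eventually applies. Put $s=\hat f/f_0-1$ and $a=\|\hat g\|$. By (4),
$$|mP_{\mathbf x}s|\le Ca,\qquad mP_{\mathbf x}s^2\ge a^2(1-C\rho),\qquad \max_i|s(x_i)|\le Ca\rho.$$
Since $\log(1+s)\le s-s^2/\{2(1+|s|)\}$ for $s>-1$,
$$0\le mP_{\mathbf x}\log(1+s)\le Ca-\frac{a^2(1-C\rho)}{2(1+Ca\rho)}.$$
Thus $a$ is bounded, and so is $|\hat g|_{\mathbb H}$.

If $H_j\to H$ boundedly, then $\max_i|\tilde H_j(x_i)|/\sqrt m\to0$. Taylor's formula gives
$$mP_{\mathbf x}\log(1+\tilde H_j/\sqrt m)\to J_z(H).$$
Comparing the likelihood of $\hat f$ with that of $f_\lambda$ at $\lambda=\sqrt m$ proves (i).

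For (ii), write $f_0/\hat f=1-s/(1+s)$. The first term contributes $z(H)$ in the limit. The second contributes $-\langle g,H\rangle$, because $\max_i|s(x_i)|\to0$ and the empirical second moments of $\tilde H_j$ and $\sqrt m\,s$ converge. □

Let $\mathbf X=(X_1,\dots,X_n)$. Let $\mathbf X^*$ consist of $m$ draws with replacement from $\mathbf X$, where $m\to\infty$ and $m\le n$. Let $Z$ be the centered Gaussian element of $\mathbb B$ with $\mathrm{Cov}\{Z(H),Z(H')\}=\langle H,H'\rangle$.

**Lemma 4.** *(i) Every nonempty open subset of $\mathbb B$ contains $Z$ with positive probability.*

*(ii) $G(\mathbf X)\Rightarrow Z$. The conditional law of $G^*=G(\mathbf X^*)-\sqrt{m/n}\,G(\mathbf X)$ given $\mathbf X$ converges in probability to that of $Z$, in the bounded Lipschitz metric.*

*(iii) $\rho(\mathbf X)$ and $\rho(\mathbf X^*)$ are $o_P(1)$, and $E\sup_{f\in\mathcal H_L}|(P_{\mathbf X^*}-P_0)\log f|=O(m^{-1/2})$.*

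*Proof.* The support of a centered Gaussian measure on a separable Banach space is a closed subspace [6]. No nonzero $H\in\mathbb H$ has $\mathrm{Var}\,Z(H)=0$, so (i) follows from the Hahn–Banach theorem.

For finitely many coordinates, (ii) is the central limit theorem and its bootstrap version under finite second moments [5]. The remaining coordinates are uniformly negligible in $\mathbb B$, because each coordinate of $G(\mathbf X)$, $G^*$ and $Z$ has expected absolute value at most $\pi_1^{-1/2}$.

For (iii), note that every entry of either list has law $P_0$. The second term of $\rho$ is $o_P(1)$ by a union bound, since $P_0\bar e^2<\infty$. Each summand of the third term tends to zero in $L^1$ by truncation, and dominated convergence applies to the sum.

Finally, $\log f(x)$ is Lipschitz in the parameters, with constant $Ce^{C|x|}$, on a compact convex set. This includes zero weights, because the ratio of two component densities with a common covariance is at most $Ce^{C|x|}$. For such a class, the expected supremum of the empirical process is bounded by a constant times the $L^2$ norm of $Ce^{C|x|}$ [23, Example 19.7 and Corollary 19.35]. Apply this under $P_0$, and conditionally under $P_{\mathbf X}$. □

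## 4. Stability below the threshold

We first identify the possible directions of the MLE when $L<L^*$. For $j\ge0$, let $\mathcal W_j$ be the set of functions
$$\sum_k\pi_k\Big\{a_k+b_k^\top t+\tfrac12t^\top(S+B_k)t\Big\}e^{\mu_k^\top t}$$
with $\sum\pi_ka_k=0$, $b_k\in\mathbb R^p$, $S\in\mathcal S$, $B_k\succeq0$ and $\sum_k\operatorname{rank}B_k\le j$. The set $\mathcal W_0$ is a linear space, and $\mathcal W_j+\mathcal W_0=\mathcal W_j$. Put
$$\mathcal C=\bigcup_{q=0}^{L-K}\Big\{W+\sum_{i=1}^qw_iv_{\nu_i}:W\in\mathcal W_{L-K-q},\ w_i\ge0,\ \nu_i\in\Theta\Big\}.$$

For given $k$ and $u\in\mathbb R^p$, define
$$h_\epsilon=\epsilon^{-2}(e^{\epsilon u^\top t}-1-\epsilon u^\top t)e^{\mu_k^\top t},\qquad h_0=\tfrac12(u^\top t)^2e^{\mu_k^\top t}.$$
For small $\epsilon\ne0$ of either sign, $\mu_k+\epsilon u\in\Theta$. Moreover,
$$h_\epsilon\in\epsilon^{-2}v_{\mu_k+\epsilon u}+\mathcal W_0,\qquad \frac{h_\epsilon-h_0}\epsilon\to\frac{(u^\top t)^3e^{\mu_k^\top t}}6\quad\text{boundedly as }\epsilon\to0.\tag{7}$$

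**Lemma 5.** *Let $K\le L<L^*$. Then every limit $g$ in Lemma 3 belongs to $\mathcal C$ and maximizes $J_z$ over $\mathcal C$.*

*Proof.* Apply Lemma 2. By (5), $\lambda(D+A_k)$ is bounded for every $k$. Since $L<(r+1)K$, some true mean has at most $r$ components in its group, and the corresponding $A_k$ has rank at most $r-1$. The positive semidefinite matrices of rank at most $r-1$ form a closed cone, which meets $\mathcal S$ only at zero by (2). For this $k$, therefore,
$$\|A_k\|\le C\operatorname{dist}(A_k,\mathcal S)\le C\|A_k+D\|=O(1/\lambda).$$
It follows that $\lambda D$ is bounded, and then that $\lambda A_k$ is bounded for all $k$.

By (6), each $Q_k$ has degree at most two. Take subsequential limits $S$ of $\lambda D$ and $B_k$ of $\lambda A_k$. The rank of $B_k$ is smaller than the size of group $k$. Counting components and using $g(0)=0$, we obtain $g\in\mathcal C$.

Next, let $W\in\mathcal W_0$ and $q\le L-K$. Give the true components the weights $\pi_k\{1+(a_k-\sum w_i)/\lambda\}$ and the means $\mu_k+b_k/\lambda$. Use the covariance $I+S/\lambda$, and add components of weight $w_i/\lambda$ at $\nu_i$. This shows that $W+\sum_{i\le q}w_iv_{\nu_i}\in\mathcal T_L$.

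An element of $\mathcal W_j$ is an element of $\mathcal W_0$ plus at most $j$ terms of the form $h_0$. By (7), every element of $\mathcal C$ is thus a bounded limit of elements of $\mathcal T_L$. Lemma 3(i) completes the proof. □

The curve $h_\epsilon$ passes through $h_0$ from both sides. A maximizer that involves $h_0$ must then satisfy one more equation than it has free parameters. The next lemma exploits this overdetermination.

**Lemma 6.** *Let $K\ge2$, $K\le L<L^*$ and $c>0$. For almost every value $z$ of $cZ$, the following holds. If $g$ maximizes $J_z$ over $\mathcal C$, and $R(H)=z(H)-\langle g,H\rangle$, then the matrices*
$$R_k=\big(R(t_at_be^{\mu_k^\top t})\big)_{a,b\le p},\qquad k=1,\dots,K,$$
*are nonsingular.*

*Proof.* We use a form of Bulinskaya's lemma; see [2, Chapter 6]. Let $\xi$ range over an open subset of $\mathbb R^d$. Let $g(\xi),H_0(\xi),\dots,H_d(\xi)\in\mathbb H$ be exponential polynomials whose coefficients and exponents are $C^1$ in $\xi$. Suppose that $H_0(\xi),\dots,H_d(\xi)$ are linearly independent for each $\xi$. Then
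$$\Pr\big\{\exists\,\xi:\ cZ(H_i(\xi))=\langle g(\xi),H_i(\xi)\rangle\text{ for }i=0,\dots,d\big\}=0.\tag{8}$$

To see this, restrict $\xi$ to a compact cube. The differences of the two sides form a field in $\mathbb R^{d+1}$, which has Lipschitz paths by (3), and whose values have uniformly bounded Gaussian densities. On the event that the Lipschitz constant is at most $b$, a zero forces the field to be $O(b\delta)$ at one of $O(\delta^{-d})$ grid points. This has probability $O(b^{d+1}\delta)$. Let $\delta\to0$, then $b\to\infty$, and use countably many cubes.

Now write a maximizer as $g=W+\sum_{i\le q}w_iv_{\nu_i}$, with $W\in\mathcal W_j$ and $j=L-K-q$. Since $v_{\mu_k}\in\mathcal W_0$, we may assume that the $w_i$ are positive and that the $\nu_i$ are distinct and are not true means.

The set $\Theta$ is a finite union of smooth manifolds. Each $W\in\mathcal W_j\setminus\mathcal W_0$ admits $k$ and $u\ne0$ such that $W-h_0\in\mathcal W_{j-1}$, and this relation is semialgebraic. By semialgebraic choice and $C^2$ cell decomposition [22, Chapters 6 and 7], $\mathcal W_j\setminus\mathcal W_0$ is a finite union of $C^2$ manifolds, on each of which $k$ can be taken constant and $u$ a $C^2$ function of $W$. When $W\in\mathcal W_0$, we use $\mathcal W_0$ itself as the manifold.

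Local coordinates $\xi\in\mathbb R^d$ for $(W,(w_i),(\nu_i))$ now give countably many nonrandom families $g(\xi)\in\mathcal C$ that cover $\mathcal C$. The partial derivatives of $g(\xi)$ are of three kinds:

- tangent vectors for $W$, which have the form $\sum_kQ_ke^{\mu_k^\top t}$ with $\deg Q_k\le2$;
- the functions $v_{\nu_i}$;
- the functions $w_i(\tau^\top t)e^{\nu_i^\top t}$, where $\tau$ runs through a basis of the tangent space at $\nu_i$.

These $d$ functions are linearly independent, and $R$ vanishes on them at a maximizer.

Suppose that $W\notin\mathcal W_0$. By (7), $g-h_0+h_\epsilon\in\mathcal C$ for all small $\epsilon$. Differentiating $J_z$ at $\epsilon=0$ gives
$$R\{(u^\top t)^3e^{\mu_k^\top t}\}=0.$$
This cubic term is independent of the $d$ partial derivatives. By (8), this case almost surely does not occur.

Suppose that $W\in\mathcal W_0$ and that $R_ku=0$ for some $k$ and some unit vector $u$. Adding local coordinates for $u$ gives $d+p-1$ parameters. There are $p$ further equations, namely
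$$R\{t_a(u^\top t)e^{\mu_k^\top t}\}=0,\qquad a=1,\dots,p.$$
A linear relation among the $d+p$ functions would place $(b^\top t)(u^\top t)e^{\mu_k^\top t}$ in $\mathcal W_0$ for some $b\ne0$. The quadratic term at another true mean, which exists since $K\ge2$, forces $S=0$ and hence $b=0$. The functions are therefore independent, and (8) excludes this case too. □

For $f\in\mathcal H_L$, let
$$\Delta(f)=\|\Sigma-\Sigma_0\|+\min\sum_{k=1}^K\big(|\omega_k-\pi_k|+|\theta_k-\mu_k|\big),$$
where the minimum is over labelings. Set $\Delta(f)=\infty$ if $f$ has fewer than $K$ components. The remaining components have total weight at most $\Delta(f)$.

**Theorem 1.** *Under Conditions (C1)–(C3), if $K\le L<L^*$, then*
$$\Delta(\hat f_L)=O_P(n^{-1/2}),\qquad d_A(\hat f_L,f_0)=O_P(n^{-1/2}),\qquad s_n(L)\to0.$$
*The first two statements also hold for the fit to $\mathbf X^*$, with $m$ in place of $n$.*

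*Proof.* Fix $c>0$. If $L>K$, then (C3) implies $K\ge2$, and we call $z$ good if it satisfies the conclusion of Lemma 6. If $L=K$, we call every $z$ good. We claim that along a $z$-regular sequence with $z$ good,
$$\Delta(\hat f)+d_A(\hat f,f_0)=O(m^{-1/2}).\tag{9}$$
It suffices to prove this on subsequences to which Lemmas 2 and 3 apply, with $\lambda=\sqrt m$.

We first show that each true mean has exactly one component in its group. This is clear if $L=K$. Otherwise, suppose that two distinct fitted means $\theta',\theta''$ tend to $\mu_k$. They are eventually interior to $\Theta$ and have positive weights, so both solve the likelihood equation
$$P_{\mathbf x}\{\nabla_\theta\varphi(\cdot;\theta,\hat\Sigma)/\hat f\}=0.$$
The $(a,b)$ entry of $\nabla^2_\theta\varphi(\cdot;\theta,\hat\Sigma)/f_0$ equals $\tilde H$ for $H=t_at_be^{\theta^\top t+t^\top Dt/2}$. Lemma 3(ii) therefore gives
$$\sqrt m\,P_{\mathbf x}\{\nabla^2_\theta\varphi(\cdot;\theta,\hat\Sigma)/\hat f\}\to R_k,$$
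uniformly for $\theta$ on the segment from $\theta'$ to $\theta''$. Integrating along the segment shows that $R_ku=0$ for any limit point $u$ of $(\theta'-\theta'')/|\theta'-\theta''|$. This contradicts Lemmas 5 and 6.

Hence every $V_k$ is zero, and (5) gives $\Delta(\hat f)=O(m^{-1/2})$. The ratio of a surplus weighted density to the first weighted density is then at most $Cm^{-1/2}e^{C|x|}$. Surplus components thus receive only points with $|x|\ge C^{-1}\log m$, a set of probability $o(m^{-1/2})$.

Among the other $K$ components, each log ratio of weighted densities is affine in $x$. Its coefficients are within $O(m^{-1/2})$ of those of the true log ratio, which is nonconstant. The two signs therefore differ on a set of probability $O(m^{-1/2})$. This proves (9).

By localization, each good $z$ has a $\delta(z)>0$ such that $\sqrt m(\Delta+d_A)\le1/\delta(z)$ on $\mathcal U(z,\delta(z))$. Let $O_j$ be the union of the open balls with center $z$ and radius $\delta(z)/2$, over good $z$ with $\delta(z)>1/j$. Then $\Pr(cZ\in O_j)\to1$, and $\sqrt m(\Delta+d_A)\le j$ whenever $G\in O_j$ and $\rho<1/(2j)$. By the portmanteau theorem, (9) holds in probability for any random lists with $(G,\rho)\Rightarrow(cZ,0)$.

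By Lemma 4, this applies to $\mathbf X$ with $c=1$. It applies to $\mathbf X^*$ with $c=\sqrt{1+\gamma}$ along each subsequence on which $m/n\to\gamma$. Finally, $s_n(L)\le2Ed_A(\hat f_L,f_0)\to0$, since $d_A\le1$. □

## 5. Augmentation and instability from the threshold onward

For $g\in\mathbb H$, let $z_g=(P_0(\tilde ge_\alpha))_\alpha\in\mathbb B$. Then
$$J_{z_g}(H)=\tfrac12\big(\|g\|^2-\|H-g\|^2\big).$$
If $g\in\mathcal T_L$, Lemma 3 shows that the MLE has direction $g$ along every $z_g$-regular sequence. By Lemma 4, the data fall in each $\mathcal U(z_g,\delta)$ with non-vanishing probability. It is therefore enough to find two directions that force different clusterings.

The first direction augments $f_0$ with $L-K$ small clusters, in the spirit of [17].

**Lemma 7.** *Let $\nu_1,\dots,\nu_{L-K}$ be distinct points of $\Theta$ other than the true means. Then $g_0=\sum_iv_{\nu_i}\in\mathcal T_L$. Along any sequence in $\mathcal H_L$ with direction $g_0$, we have $d_A(f,f_0)\to0$, and the set of means converges to $\{\mu_1,\dots,\mu_K,\nu_1,\dots,\nu_{L-K}\}$.*

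*Proof.* Adding weight $1/\lambda$ at each $\nu_i$, and reducing the true weights proportionally, gives the direction $g_0$. Conversely, in Lemma 2, each of the $L$ listed points has a nonempty group. Each group therefore has one member, and the weights at the $\nu_i$ vanish. The assignment rules converge almost everywhere to $\psi_{f_0}$. □

The second direction splits every true component along a simplex. Call a random vector $Y\in\mathbb R^r$ a *simplex vector* if it has mean zero and identity covariance, and takes exactly $r+1$ values. Such vectors exist with any prescribed positive probabilities $w_0,\dots,w_r$: take as coordinates an orthonormal basis of the centered functions on $r+1$ points. Write $T(Y)=EY^{\otimes3}$, and let $\tau(Y)=E(|Y|^2Y)$ be its contraction. Tensors carry the Euclidean norm.

**Lemma 8.** *For a simplex vector,*
$$|\tau(Y)|^2=\sum_iw_i^{-1}-(r+1)^2,\qquad |T(Y)|^2-|\tau(Y)|^2=r(r-1).\tag{10}$$
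*If $r\ge2$, then $T(Y)(b,\cdot,\cdot)=0$ only for $b=0$.*

*Proof.* Let $y_0,\dots,y_r$ be the values. The square matrix with rows $\sqrt{w_i}(1,y_i^\top)$ is orthogonal, so $y_i^\top y_j=I(i=j)/w_i-1$. Hence $\tau(Y)=\sum y_i$, which gives the first identity. The second follows from
$$|T(Y)|^2=\sum_{i,j}w_iw_j(y_i^\top y_j)^3=\sum_iw_i^{-1}-3r-1.$$

Every centered function of $Y$ is linear in $Y$. If $T(Y)(b,\cdot,\cdot)=0$, then $b^\top Y$ is orthogonal to all products of two centered functions. Put $\chi_i=I(Y=y_i)/w_i$. For distinct $i,j,l$, we have $(\chi_i-\chi_j)(\chi_i-\chi_l)=\chi_i^2$. Thus $b^\top y_i=0$ for all $i$, and $b=0$. □

**Lemma 9.** *If $L\ge L^*$, there is $g_1\in\mathcal T_L$ such that $\liminf d_A(f,f_0)>0$ along every sequence in $\mathcal H_L$ with direction $g_1$.*

*Proof.* *Construction.* Choose $A=UU^\top\in\mathcal S$, where $U$ is a $p\times r$ matrix of rank $r$. Choose simplex vectors $Y_1,\dots,Y_K$ and an integer $j_0$ as follows.

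- If $r=1$, every $Y_k$ equals $\pm1$ with equal probabilities, and $j_0=4$.
- If $r\ge2$, the probabilities of $Y_1$ are uniform, those of each of $Y_2,\dots,Y_K$ are not, and $j_0=3$.

In both cases $\mathrm{cum}_{j_0}(UY_k)\ne0$.

Let $q=L-L^*$ and $\epsilon=\lambda^{-1/j_0}$. Replace the $k$th true component by $r+1$ components with means $\mu_k+\epsilon Uy$ and weights $(1-q/\lambda)\pi_k\Pr(Y_k=y)$. Add $q$ components of weight $1/\lambda$ at distinct points $\nu_i\in\Theta$ other than the true means. Use the covariance $I-\epsilon^2A$. The second-order terms cancel, and this family has direction
$$g_1=\sum_k\frac{\pi_k}{j_0!}\,\mathrm{cum}_{j_0}(t^\top UY_k)\,e^{\mu_k^\top t}+\sum_{i=1}^qv_{\nu_i}.$$

*Counting components.* Consider any sequence with direction $g_1$. We may pass to subsequences freely, since we only need to exclude one on which $d_A(f,f_0)\to0$. By Lemma 2, each $\nu_i$ has a nonempty group, and
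$$\lambda(D+A_k)\to0,\qquad \lambda\,\mathrm{cum}_{j_0}(V_k)\to\mathrm{cum}_{j_0}(UY_k).\tag{11}$$
If $r=1$, we also have $\lambda\,\mathrm{cum}_3(V_k)\to0$.

By (6) and (11), $\lambda\|A_k\|\to\infty$. With $\sigma^2=\|D\|$, the matrices $A_k/\sigma^2$ and $-D/\sigma^2$ thus have a common limit $A'$, which is a nonzero positive semidefinite element of $\mathcal S$. Its rank is at least $r$, so the group of each true mean has at least $r+1$ components. Only $L-q=(r+1)K$ components are available. Each of these groups therefore has exactly $r+1$ components, and $A'$ has rank $r$. All other weights vanish.

We now find nonempty open sets $E_1,E_2$ such that any $x\in E_1$ and $x'\in E_2$ are assigned together by $\psi_{f_0}$, and eventually apart by $\psi_f$. Fatou's lemma then gives $\liminf d_A(f,f_0)\ge P_0(E_1)P_0(E_2)>0$.

*The case $r=1$.* Let $w$ and $1-w$ be the relative weights in group $k$, and let $b$ be the difference of its two means. Then
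$$\mathrm{cum}_3(V_k)=w(1-w)(1-2w)b^{\otimes3},\qquad \mathrm{cum}_4(V_k)=w(1-w)\{1-6w(1-w)\}b^{\otimes4}.$$
The ratio of their norms tends to zero, and $|1-6w(1-w)|\le1$. Hence $1-2w=o(|b|)$. In particular, every true weight is asymptotically halved.

Let $u$ be a limit of $b/|b|$. The log ratio of the two weighted densities in group $k$, divided by $|b|$, tends to $u^\top(x-\mu_k)$. Choose $k$ with the largest $\pi_k$. On a small ball around $\mu_k$, the $k$th true weighted density strictly exceeds the others, so each point of the ball is eventually assigned to group $k$. Take as $E_1,E_2$ the two open halves of the ball separated by the hyperplane $u^\top(x-\mu_k)=0$.

*The case $r\ge2$.* Write $V_k=\sigma U_kY_k'$, where $Y_k'$ is a simplex vector and $U_k\to U_k'$ with $U_k'U_k'^\top=A'$. Applying convergent left inverses of $U_k$ in (11) shows that $\lambda\sigma^3T(Y_k')$ has a limit $T_k'$, and that
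$$U_k'^{\otimes3}T_k'=U^{\otimes3}T(Y_k).$$
Contract this identity with any $b\in\ker A'$. The last assertion of Lemma 8 gives $U^\top b=0$. Since $A'$ and $A$ both have rank $r$, they have the same range.

Let $c>0$ be the largest number with $A'-cA\succeq0$. This matrix lies in $\mathcal S$ and has rank below $r$, so it is zero. After rescaling $\sigma$ and rotating $Y_k'$, we may assume that $U_k\to U$. Then
$$\lambda\sigma^3T(Y_k')\to T(Y_k).$$
As $r(r-1)>0$, the second identity in (10) forces $\lambda\sigma^3\to1$. By the first identity, the sum of the reciprocal probabilities of $Y_k'$ converges to that of $Y_k$.

This sum equals $(r+1)^2$ exactly when the probabilities are uniform. The limiting relative weights are thus positive, uniform in group 1, and non-uniform in all other groups. If $w_k^*$ is the largest of them in group $k$, then
$$\eta_k=\log(w_k^*/w_1^*)>0\qquad(k\ge2).$$

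At each $x$, the largest weighted density in group $k$ tends to $w_k^*\pi_k\varphi(x;\mu_k,I)$. Let $\ell_k(x)=\log[\pi_k\varphi(x;\mu_k,I)/\{\pi_1\varphi(x)\}]$, and set
$$E_1=\Big\{\max_{k\ge2}(\ell_k+\eta_k)<0\Big\},\qquad E_2=\Big\{\max_{k\ge2}\ell_k<0<\max_{k\ge2}(\ell_k+\eta_k)\Big\}.$$
Here $K\ge2$ by (C3). Since $\mu_1=0$ is a vertex of the convex hull of the means, $\max_{k\ge2}\ell_k$ takes every real value. Both sets are therefore nonempty and open. They lie in the first true cluster. Points of $E_1$ are eventually assigned to group 1, and points of $E_2$ to other groups. □

**Theorem 2.** *Under Conditions (C1)–(C3), if $L\ge L^*$, then $\liminf_{n\to\infty}s_n(L)>0$. Hence a working number $L\ge K$ is asymptotically stable if and only if $L<(r+1)K$.*

*Proof.* By Lemma 9 and localization, there is $\delta_1>0$ such that $d_A(\hat f,f_0)\ge\delta_1$ on $\mathcal U_1=\mathcal U(z_{g_1},\delta_1)$. By Lemma 7 and localization, there is $\delta_0>0$ such that $d_A(\hat f,f_0)\le\delta_1/2$ on $\mathcal U_0=\mathcal U(z_{g_0},\delta_0)$. The triangle inequality gives
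$$s_n(L)\ge\frac{\delta_1}2\Pr(\mathbf X\in\mathcal U_0)\Pr(\mathbf X\in\mathcal U_1).\tag{12}$$
Both probabilities have positive lower limits, by Lemma 4 and the portmanteau theorem. The last assertion follows by combining this with Theorem 1. □

## 6. Order determination by the bootstrap

In practice, instability is estimated from one sample. Let $\hat f_L^*$ and $\hat f_L^{**}$ be fitted to two conditionally independent resamples of size $m$, where $m\to\infty$ and $m\le n$. The choice $m=n$ is the ordinary bootstrap used in [9]. Write $E^*$ and $\Pr^*$ for expectation and probability given $\mathbf X$.

Let $\hat d_A$ be $d_A$ with $P_0$ replaced by $P_{\mathbf X}$. Let $d_C(f,f')$ be the Hausdorff distance between the sets of means of $f$ and $f'$. Define the assignment instability and the center instability by
$$\hat s_A(L)=E^*\hat d_A(\hat f_L^*,\hat f_L^{**}),\qquad \hat s_C(L)=E^*d_C(\hat f_L^*,\hat f_L^{**}).$$
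The second measure formalizes the heuristic at the end of [17, Section 2], and is analogous to the bootstrap variability of eigenvectors in [18].

**Theorem 3.** *Under Conditions (C1)–(C3), we have*

*(i) $\hat s_A(L)=o_P(1)$ for $K\le L<L^*$, and $1/\hat s_A(L)=O_P(1)$ for $L\ge L^*$;*

*(ii) $\hat s_C(K)=O_P(m^{-1/4})$, and $1/\hat s_C(L)=O_P(1)$ for $L>K$.*

*If $m=o(n)$, then $\hat s_A(L)$ for $L\ge L^*$, and $\hat s_C(L)$ for $L>K$, each exceed a positive constant with probability tending to one.*

*Proof.* The distance $d_A$ is a quadratic polynomial in the probabilities of the intersections of two clusters. These are intersections of at most $2L$ half-spaces, and so form a Vapnik–Chervonenkis class. Thus $\hat d_A-d_A=o_P(1)$ uniformly on $\mathcal H_L^2$. The first part of (i) now follows from Theorem 1.

For the lower bounds, fix $z$ and $\delta$, and let
$$\Psi(y)=E\big(1-2|Z+y-z|_{\mathbb B}/\delta\big)_+.$$
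This function is continuous, and it is strictly positive by Lemma 4(i). Lemma 4(ii) and (iii) give
$$\Pr{}^*\{\mathbf X^*\in\mathcal U(z,\delta)\}\ge\Psi\big(\sqrt{m/n}\,G(\mathbf X)\big)-o_P(1).\tag{13}$$
The argument of $\Psi$ is tight, so the right side is bounded away from zero in probability. If $m=o(n)$, it converges to $\Psi(0)>0$. The conditional version of (12) proves the claims about $\hat s_A(L)$ for $L\ge L^*$.

For $L>K$, apply Lemma 7 to two disjoint choices of $\{\nu_i\}$. The two limiting sets of means have a positive Hausdorff distance. Localization and (13) prove the claims about $\hat s_C(L)$ in the same way.

Finally, the parameters of $f_0$ are identifiable in $\mathcal H_K$. Their Fisher information is nonsingular, since the scores correspond to a basis of $\mathcal W_0$. By compactness,
$$d_C(f,f_0)^2\le CP_0\log(f_0/f)\qquad(f\in\mathcal H_K).$$
At $f=\hat f_K^*$, the right side is at most $2C\sup_f|(P_{\mathbf X^*}-P_0)\log f|$. Lemma 4(iii) gives $Ed_C(\hat f_K^*,f_0)=O(m^{-1/4})$, which completes the proof. □

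Fix an upper bound $K_M\ge K$ and tolerances $\epsilon_n>0$. With the convention $\max\emptyset=0$, the largest stable working numbers are
$$\hat K_A=\max\{L\le K_M:\hat s_A(L)\le\epsilon_n\},\qquad \hat K_C=\max\{L\le K_M:\hat s_C(L)\le\epsilon_n\}.$$

**Corollary 1.** *Under Conditions (C1)–(C3), we have the following.*

*(i) There is a sequence $\delta_n\to0$, which may depend on $f_0$ and on the sequence $m$, such that whenever $\delta_n\le\epsilon_n\to0$,*
$$\Pr\big[\hat K_A=\min\{K_M,(r+1)K-1\}\big]\to1.$$
*If $m=o(n)$, the same holds for every sufficiently small constant tolerance.*

*(ii) If $\epsilon_n\to0$ and $m^{1/4}\epsilon_n\to\infty$, then $\Pr(\hat K_C=K)\to1$.*

*Proof.* Put $L_0=\min\{K_M,L^*-1\}$. By Theorem 3(i), there is $\delta_n\to0$ with $\Pr\{\hat s_A(L_0)\le\delta_n\}\to1$. Under either condition on the tolerance, each of the finitely many larger candidates is rejected with probability tending to one. This proves (i). Part (ii) follows from Theorem 3(ii) in the same way. □

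The behavior of the fit for $L<K$ plays no role in this corollary. For example, suppose that $K=3$, $p=4$ and $K_M\ge14$, and that the true covariance is spherical. With the tolerances above, $\hat K_A$ converges to 5 if an unstructured common covariance is fitted, and to 14 if a spherical one is fitted. In both cases $\hat K_C$ converges to 3.

## 7. Summary

For maximum likelihood over a compact parameter set in the homoscedastic normal mixture, with $K\ge2$ or $r=1$, the overfitted assignment rule becomes unstable exactly at $(r+1)K$ components. Below this threshold, the surplus components have unstable locations but receive a vanishing fraction of the population. From the threshold onward, there is a non-vanishing chance that the common covariance shrinks and all true components split together. The largest working number with stable assignments therefore reflects the covariance model as well as the number of clusters. Measuring instability on the fitted means removes this dependence.

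Several limitations remain. First, the results concern the global maximizer under a correctly specified model, and do not cover local maxima returned by the EM algorithm. Second, the proofs use the compactness of $\Theta$. With unrestricted means the likelihood ratio can diverge [12], and we do not claim the same threshold there. Third, we have not treated unequal covariance matrices, or the case $K=1$ with $r\ge2$.

Finally, the results are asymptotic at a fixed $f_0$. We give no numerical lower bound in Theorem 2, and the limiting instability may be small. Consistent estimators of $K$ are already available by other means [10, 14], and we make no claim that $\hat K_C$ is more efficient than they are.

## References

[1] Azaïs, J.-M., Gassiat, E. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM: Probability and Statistics* **13** 301–327.

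[2] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[3] Ben-David, S., Pál, D. and Simon, H. U. (2007). Stability of k-means clustering. In *Conference on Learning Theory*.

[4] Ben-David, S., von Luxburg, U. and Pál, D. (2006). A sober look at clustering stability. In *Conference on Learning Theory*.

[5] Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* **9** 1196–1217.

[6] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

[7] Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica* **13** 351–365.

[8] Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Annals of Statistics* **27** 1178–1209.

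[9] Fang, Y. and Wang, J. (2012). Selection of the number of clusters via the bootstrap method. *Computational Statistics & Data Analysis* **56** 468–477.

[10] Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[11] Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the American Mathematical Society* **366** 1047–1072.

[12] Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 807–810.

[13] Kasahara, H. and Shimotsu, K. (2019). Testing the order of multivariate normal mixture models. arXiv:1902.02920.

[14] Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* **62** 49–66.

[15] Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

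[16] Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics* **31** 807–832.

[17] Luo, W. (2022). Determine the number of clusters by data augmentation. *Electronic Journal of Statistics* **16** 3910–3936.

[18] Luo, W. and Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103** 875–887.

[19] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B* **73** 689–710.

[20] Shamir, O. and Tishby, N. (2009). On the reliability of clustering stability in the large sample regime. In *Advances in Neural Information Processing Systems* **21**.

[21] Tibshirani, R. and Walther, G. (2005). Cluster validation by prediction strength. *Journal of Computational and Graphical Statistics* **14** 511–528.

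[22] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

[23] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[24] von Luxburg, U. (2010). Clustering stability: an overview. *Foundations and Trends in Machine Learning* **2** 235–274.

[25] Wang, J. (2010). Consistent selection of the number of clusters via crossvalidation. *Biometrika* **97** 893–904.

[26] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48** 1981–2007.

[27] *Separation-dependent minimax rates for finite location-scale Gaussian mixtures*. Preprint, arXiv:2612.46005.
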